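# Discounted Markov Games with Compact State Spaces: Which Convex Sets of Costs and Transition Laws Guarantee Approximate Stationary Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted Markov games with compact metric state and action spaces, continuous costs and a weakly continuous transition kernel. Fix a convex set $\mathsf C$ of one-stage cost vectors and a weakly compact convex set $\mathsf M$ of transition laws. We prove that all games with costs in $\mathsf C$ and transitions in $\mathsf M$ have stationary Nash $\varepsilon$-equilibria for every $\varepsilon>0$ if and only if $\mathsf C$ lies on a line or $\mathsf M$ is compact in total variation. For games with finite action sets, the condition is that $\mathsf C$ lies on a line or $\mathsf M$ is dominated by one measure. When the condition fails, some game with two active players has, for some $\varepsilon>0$, no stationary $\varepsilon$-equilibrium at any initial state. In particular, with compact action spaces setwise continuity does not guarantee existence, contrary to a recent claim. Costs on a line describe zero-sum games between two teams whose members randomize independently. For these games we construct a nonexpansive selection of one-shot equilibrium costs. With bounded continuous costs, compact action spaces and a weakly continuous kernel, it gives exact stationary equilibria on every Borel state space, and convergent finite models on compact ones.

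## 1. Introduction

Shapley [22] solved finite discounted zero-sum stochastic games by a contraction argument. Fink [7] obtained stationary equilibria of finite nonzero-sum games from a topological fixed point theorem. The two proofs behave differently on uncountable state spaces. The contraction argument survives under weak continuity of the transition kernel, and it applies to teams as well. The topological argument needs compactness that is no longer available. Indeed, Levy and McLennan [15] showed that exact stationary equilibria can fail to exist even when the transitions have densities.

For approximate stationary equilibria there are two classical positive results. Whitt [26] approximated the game by smaller models under total variation conditions. Nowak [17] assumed a transition density that is norm continuous in the actions; see Jaśkiewicz and Nowak [11] for an extension. In the negative direction, Levy [14] gave a deterministic game with finite action sets in which no stationary policy is an approximate equilibrium at all states simultaneously. From a fixed initial state, however, such a game reaches only countably many states, so it has an exact stationary equilibrium for that state [6]. Simon and Tomkowicz [23] used a non-amenable structure to rule out ex ante approximate equilibria in a Bayesian game.

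Our starting point is the work of Saldi, Arslan and Yüksel [20] on finite model approximations. They observe that weak continuity suffices for two-player zero-sum games and for teams. For general costs, they state that setwise continuity yields a stationary $\varepsilon$-equilibrium for each given initial state. Their paper thus raises two questions. For which cost structures is weak continuity enough? For the remaining ones, how much regularity must the transitions have? We answer both, for convex sets of costs and of transition laws.

The first answer involves zero-sum games between two teams. Saddle points exist in such games when each team has common randomness; see Hogeboom-Burr and Yüksel [10]. With independent randomization there is a duality gap in general [21], so Shapley's operator has no evident definition. The case of a single adversary is covered by the team-maxmin equilibria of von Stengel and Koller [25]. Recent computational work on finite models includes [1, 12].

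**Contributions of the Paper.**

(i) For continuous games on a compact state space, we characterize the convex cost sets and weakly compact convex sets of transition laws that guarantee approximate stationary equilibria (Theorem 2.2). The characterization concerns classes of games. An individual game in a bad class may still have an equilibrium.

(ii) We show that Shapley's method extends to two teams of arbitrary sizes. For bounded costs and compact action spaces, it gives exact stationary equilibria on Borel state spaces, under either joint weak continuity or setwise continuity in the actions (Theorem 4.4). No density is needed. For continuous games on a compact state space, suitably selected equilibria of the finite models of [20] are approximate equilibria (Theorem 4.5).

(iii) For every other convex cost set, we prove converses to the results of Whitt and Nowak (Theorems 5.1 and 6.1). One consequence is that the existence assertion following from [20, Theorem 5.2] is false as stated (Corollary 2.3).

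**Notation.** For a metric space $\mathsf E$, we write $B(\mathsf E)$ and $C_b(\mathsf E)$ for the bounded Borel and bounded continuous functions, with the supremum norm $\|\cdot\|$. The space $\mathcal P(\mathsf E)$ of probability measures carries the weak topology. Setwise convergence means convergence of the integrals of all functions in $B(\mathsf E)$. The total variation norm is $\|\cdot\|_{TV}$. A set of measures is *dominated* if its members are all absolutely continuous with respect to one probability measure. The Euclidean norm is $|\cdot|$, and $r_+=\max(r,0)$.

## 2. Nonzero-Sum Markov Games and the Main Result

A game consists of a Borel state space $\mathsf X$, compact metric action spaces $\mathsf A^1,\dots,\mathsf A^N$ with product $\mathsf A$, costs $c^i\in B(\mathsf X\times\mathsf A)$, and a Borel transition kernel $p(\cdot|x,\boldsymbol a)$. A discount factor $\beta\in(0,1)$ is fixed throughout.

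A policy of player $i$ is a sequence of stochastic kernels on $\mathsf A^i$ given the history of states and actions. It is *stationary* if it always uses the same kernel $\pi^i(\cdot|x)$ of the current state. Players randomize independently. Player $i$ minimizes
$$J^i(\boldsymbol\pi,x)=\mathbb E_x^{\boldsymbol\pi}\sum_{t\ge0}\beta^tc^i(x_t,\boldsymbol a_t).$$
We write $pv(x,\boldsymbol a)=\int v\,dp(\cdot|x,\boldsymbol a)$. Functions on $\mathsf A$ are extended to $\mathsf Z=\prod_i\mathcal P(\mathsf A^i)$ by integration against the product measure.

**Definition 2.1.** A joint policy $\boldsymbol\pi$ is an *$\varepsilon$-equilibrium at $x$* if no player $i$ can lower $J^i(\boldsymbol\pi,x)$ by more than $\varepsilon$ by changing her own policy. A stationary joint policy is a *perfect $\varepsilon$-equilibrium* if this holds at every $x$. For $\varepsilon=0$ we speak of an equilibrium.

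Let $\mathsf X$ be compact metric, $\mathsf M\subset\mathcal P(\mathsf X)$ and $\mathsf C\subset\mathbb R^N$. Denote by $\mathcal G(\mathsf M,\mathsf C)$ the class of games on $\mathsf X$ with continuous costs and weakly continuous kernel such that
$$p(\cdot|x,\boldsymbol a)\in\mathsf M,\qquad (c^1,\dots,c^N)(x,\boldsymbol a)\in\mathsf C\qquad\text{for all }(x,\boldsymbol a).$$
Let $\mathcal G_{\rm fin}(\mathsf M,\mathsf C)$ be the subclass with finite action sets. Call a class *solvable* if each of its games has a stationary perfect $\varepsilon$-equilibrium for every $\varepsilon>0$.

**Theorem 2.2.** *Let $\mathsf X$ be a compact metric space. Let $\mathsf M\subset\mathcal P(\mathsf X)$ be nonempty, convex and weakly compact, and let $\mathsf C\subset\mathbb R^N$ be nonempty and convex.*

*(a) $\mathcal G(\mathsf M,\mathsf C)$ is solvable if and only if $\mathsf C$ lies on an affine line or $\mathsf M$ is compact in total variation.*

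*(b) $\mathcal G_{\rm fin}(\mathsf M,\mathsf C)$ is solvable if and only if $\mathsf C$ lies on an affine line or $\mathsf M$ is dominated.*

*If either class is not solvable, it contains a game that has, for some $\varepsilon>0$, no stationary $\varepsilon$-equilibrium at any initial state. Only two players in this game have more than one action, and in case (b) they have two actions each.*

The proof is completed in Section 7. We first record two consequences.

**Corollary 2.3.** *For every $\theta\in(0,1)$ there is a two-player game on $[0,1]$ with compact action spaces, continuous costs, and a jointly setwise continuous kernel whose Lebesgue densities take values in $[1-\theta,1+\theta]$, such that for some $\varepsilon>0$ there is no stationary $\varepsilon$-equilibrium at any initial state.*

*Proof.* The probability measures with such densities form a weakly compact convex set $\mathsf M$. Weak and setwise convergence agree on $\mathsf M$, because continuous functions are dense in $L^1[0,1]$. The densities $1+\theta\cos(2\pi nx)$ show that $\mathsf M$ is not compact in total variation. Apply Theorem 2.2(a) with $\mathsf C=[0,1]^2$. ∎

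The second consequence concerns arbitrary weakly continuous dynamics followed by additive noise.

**Corollary 2.4.** *Let $\nu$ be a probability measure on the torus $\mathbb T^d$, let $\mathsf M=\{\rho*\nu:\rho\in\mathcal P(\mathbb T^d)\}$, and let $\mathsf C$ be convex and not contained in a line. Each of $\mathcal G(\mathsf M,\mathsf C)$ and $\mathcal G_{\rm fin}(\mathsf M,\mathsf C)$ is solvable if and only if $\nu$ has a Lebesgue density.*

*Proof.* The set $\mathsf M$ is convex and weakly compact. If $\nu$ has a density, its translates form a norm compact set, and $\mathsf M$ is their norm closed convex hull. Thus $\mathsf M$ is norm compact and dominated.

Conversely, a norm compact set is separable, hence dominated. So suppose that $\lambda$ dominates $\mathsf M$, and let $D$ be a Borel set of Lebesgue measure zero. Fubini's theorem gives $t$ with $\lambda(D+t)=0$. Then $\nu(D)=(\delta_t*\nu)(D+t)=0$. ∎

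**Remark 2.5.** The game in Corollary 2.3 satisfies Assumption 3.1 of [20], so it contradicts [20, Theorem 5.2]. The gap is in the use of Lemma 3.3 of that paper. The lemma requires the finite-model cost functions to converge pointwise to one fixed function, but it is applied to a comparison function that also depends on the mesh.

With finite action sets, the existence assertion remains true. A setwise continuous kernel is dominated by $\sum_k2^{-k}p(\cdot|x_k,\boldsymbol a_k)$ for any dense sequence $(x_k,\boldsymbol a_k)_{k\ge1}$, so Nowak's theorem applies.

## 3. $\delta$-Approximation and Preliminary Results

For compact $\mathsf X$, we use the finite models of [20]. Partition $\mathsf X$ into finitely many Borel cells of diameter at most $2\delta$, and put a probability measure on each cell. Write $\nu_x$ for the measure on the cell containing $x$. Choose finite $\delta$-nets $\mathsf A^i_\delta\subset\mathsf A^i$.

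The *$\delta$-model* has the cells as states and the nets as action sets. Its costs and transition probabilities are the $\nu_x$-averages of the original ones. We identify its functions and stationary policies with those on $\mathsf X$ that are constant on cells.

The next two lemmas compare equilibria with one-step deviations.

**Lemma 3.1.** *Let $\boldsymbol\pi$ be stationary, $v^i\in B(\mathsf X)$ and $H^i=c^i+\beta pv^i$. Suppose that for some $e\ge0$ and all $i,x,a^i$,*
$$H^i(x,\boldsymbol\pi(x))\le v^i(x)+e,\qquad H^i(x,a^i,\boldsymbol\pi^{-i}(x))\ge v^i(x)-e.$$
*Then $\boldsymbol\pi$ is a perfect $2e/(1-\beta)$-equilibrium, and $\|J^i(\boldsymbol\pi,\cdot)-v^i\|\le e/(1-\beta)$.*

*Proof.* Under any joint policy, telescoping gives
$$J^i-v^i(x)=\mathbb E_x\sum_{t\ge0}\beta^t\big[H^i(x_t,\boldsymbol a_t)-v^i(x_t)\big].$$
Each bracket has expectation at most $e$ under $\boldsymbol\pi$. It has expectation at least $-e$ whenever the other players use $\boldsymbol\pi^{-i}$. ∎

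For stationary $\boldsymbol\pi$, abbreviate $J^i=J^i(\boldsymbol\pi,\cdot)$ and define
$$Q^i(x,a^i)=(c^i+\beta pJ^i)(x,a^i,\boldsymbol\pi^{-i}(x)),\qquad g^i(x)=J^i(x)-\inf_{a^i}Q^i(x,a^i).$$
Since $J^i(x)$ is the $\pi^i(\cdot|x)$-average of $Q^i(x,\cdot)$, we have $g^i\ge0$.

**Lemma 3.2.** *Suppose that the infimum above can be taken over a countable set of actions independent of $x$. If $\boldsymbol\pi$ is an $\varepsilon$-equilibrium at $x_0$, then*
$$g^i(x_0)\le\varepsilon,\qquad \beta\int g^i\,dp(\cdot|x_0,\boldsymbol\pi(x_0))\le\varepsilon.$$

*Proof.* By the hypothesis, $g^i$ is Borel and $Q^i(x,\cdot)$ has Borel approximate minimizers of any accuracy. Let player $i$ use one of them at time $0$ only, or at time $1$ only, and follow $\pi^i$ otherwise. ∎

The sufficiency of the conditions on $\mathsf M$ is known [26, 17].

**Proposition 3.3.** *Let $\mathsf M$ and $\mathsf C$ be as in Theorem 2.2. If $\mathsf M$ is compact in total variation, then $\mathcal G(\mathsf M,\mathsf C)$ is solvable. If $\mathsf M$ is dominated, then $\mathcal G_{\rm fin}(\mathsf M,\mathsf C)$ is solvable.*

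*Proof.* In the first case, the weak and norm topologies agree on $\mathsf M$. Hence $p$ is uniformly continuous in total variation. Take a stationary perfect equilibrium of the $\delta$-model [7], with costs $v^i$. These are bounded uniformly in $\delta$, so the functions $H^i$ have a modulus of continuity independent of $\delta$. The inequalities of Lemma 3.1 hold with $e=0$ for the cell averages of $H^i$ and actions in the nets. They therefore hold in the original game with $e\to0$ as $\delta\to0$.

For the second case, [11, Theorem 2.8] gives stationary perfect $\varepsilon$-equilibria whenever the bounded costs are continuous in the actions and the kernel has a jointly measurable density that is $L^1$-continuous in the actions. A dominated kernel on a Borel space has a jointly measurable density. With finite action sets, the continuity conditions hold automatically. ∎

## 4. Zero-Sum Games between Two Teams

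Fix $I\subset\{1,\dots,N\}$. In this section the players in $I$ minimize a common cost and the others maximize it. Write $\mathsf Z=\mathsf S\times\mathsf T$, where
$$\mathsf S=\prod_{i\in I}\mathcal P(\mathsf A^i),\qquad \mathsf T=\prod_{i\notin I}\mathcal P(\mathsf A^i).$$
An empty product is a single point.

### 4.1. A Value for the One-Shot Game

A *rule* is a continuous map $f:\mathsf S\times\mathsf T\to\mathsf S$. It can be viewed as a way for the minimizers to revise their mixed actions. Its set of rest points is
$$\operatorname{Rest}(f)=\{(s,t):f(s,t)=s\}.$$
This set is compact. By the Schauder–Tychonoff theorem, it contains a point with any prescribed $t$. For $u\in C_b(\mathsf A)$, define
$$\operatorname{val}u=\inf_f\ \max_{z\in\operatorname{Rest}(f)}u(z).\tag{4.1}$$
The preceding observation and the use of constant rules give
$$\max_t\min_su\le\operatorname{val}u\le\min_s\max_tu.$$
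Thus (4.1) is the usual value for two opposed players, and the optimal cost for a single team.

**Theorem 4.1.** *For $u,u'\in C_b(\mathsf A)$, we have $|\operatorname{val}u-\operatorname{val}u'|\le\|u-u'\|$. Moreover, the one-shot two-team game with cost $u$ has a Nash equilibrium $z\in\mathsf Z$ with $u(z)=\operatorname{val}u$.*

Selecting a critical value by a minimax formula is an idea from critical point theory [18] and from the theory of generating functions [24]. Rules allow us to carry out the corresponding deformation under the constraints on mixed actions.

*Proof.* The first assertion is immediate from (4.1).

Let $\Delta^i(z,\zeta)$ be the gain of player $i$ from switching to $\zeta$. It equals $u(z)-u(\zeta,z^{-i})$ for $i\in I$, and the negative of this for $i\notin I$. Put
$$\rho(u,z)=\sum_i\max_{a^i}\Delta^i(z,a^i).$$
This function is jointly continuous and nonnegative. It vanishes exactly at Nash equilibria.

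Fix $\theta\in(0,1/2)$ and a rule $f$ with $u\le\operatorname{val}u+\theta^2$ on $\operatorname{Rest}(f)$. We need two auxiliary constructions.

First, there are continuous maps $b^i:\mathsf Z\to\mathcal P(\mathsf A^i)$ with
$$\sum_i\Delta^i(z,b^i(z))\ge\rho(u,z)-\theta.\tag{4.2}$$
Indeed, choose a finite subset of $\mathsf A^i$ that contains a $\theta/(2N)$-best reply to every $z$. Give each of its elements a weight proportional to $(\theta/N-\ell)_+$, where $\ell$ is its loss relative to a best reply.

Second, the set $\mathsf S'=\{2s-s':s,s'\in\mathsf S\}$ of tuples of signed measures admits a continuous retraction $r$ onto $\mathsf S$. To see this, integrate against dense sequences in the unit balls of the spaces $C_b(\mathsf A^i)$, with weights $2^{-k}$. This embeds the compact convex set $\mathsf S'$ affinely and homeomorphically in $\ell^2$. There we take the nearest point projection onto the image of $\mathsf S$.

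For $z=(s,t)$, define $\tilde z=(\tilde s,\tilde t)\in\mathsf S'\times\mathsf T$ by
$$\tilde z^i=\frac{z^i-\theta b^i(z)}{1-\theta}\quad(i\in I),\qquad \tilde z^i=(1-\theta)z^i+\theta b^i(z)\quad(i\notin I).$$
Consider the rule
$$f'(z)=(1-\theta)f(r(\tilde s),\tilde t)+\theta\,(b^i(z))_{i\in I}.$$
By (4.1), some $z\in\operatorname{Rest}(f')$ satisfies $u(z)\ge\operatorname{val}u$. The equation $f'(z)=s$ says that $\tilde s=f(r(\tilde s),\tilde t)$. In particular $\tilde s\in\mathsf S$, so $r(\tilde s)=\tilde s$ and $\tilde z\in\operatorname{Rest}(f)$. Hence $u(\tilde z)\le\operatorname{val}u+\theta^2$.

By multilinearity and (4.2),
$$u(\tilde z)-u(z)=\theta\sum_i\Delta^i(z,b^i(z))+O(\theta^2)\ge\theta\rho(u,z)-O(\theta^2),$$
with constants depending only on $N$ and $\|u\|$. Consequently,
$$\big(u(z)-\operatorname{val}u\big)+\theta\rho(u,z)\le O(\theta^2).$$
Both terms on the left are nonnegative. Any limit point of these $z$ as $\theta\to0$ is therefore the required equilibrium. ∎

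Let $\operatorname{val}_\delta$ be defined by (4.1) with the action sets $\mathsf A^i_\delta$.

**Lemma 4.2.** *As $\delta\to0$, $\operatorname{val}_\delta\to\operatorname{val}$ uniformly on compact subsets of $C_b(\mathsf A)$.*

*Proof.* For each net point, remove the other net points from its open ball of radius $2\delta$. The resulting open sets cover $\mathsf A^i$. A subordinate partition of unity defines a continuous affine map $q_\delta:\mathcal P(\mathsf A^i)\to\mathcal P(\mathsf A^i_\delta)$. It fixes $\mathcal P(\mathsf A^i_\delta)$ and moves mass by at most $2\delta$. We apply it coordinatewise.

If $f$ is a rule for the finite game, then $f\circ q_\delta$ is a rule for the original game. Moreover, $q_\delta$ maps $\operatorname{Rest}(f\circ q_\delta)$ into $\operatorname{Rest}(f)$. Uniform continuity of $u$ gives $\operatorname{val}u\le\operatorname{val}_\delta u+o(1)$.

If $f$ is a rule for the original game, then $q_\delta\circ f$ restricts to a rule for the finite game. Every limit of its rest points as $\delta\to0$ belongs to $\operatorname{Rest}(f)$. Hence $\limsup_\delta\operatorname{val}_\delta u\le\max_{\operatorname{Rest}(f)}u$.

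This proves pointwise convergence. It is uniform on compact sets because all the maps are 1-Lipschitz. ∎

### 4.2. Existence of Stationary Nash Equilibrium

Let $c^i=c$ for $i\in I$ and $c^i=-c$ for $i\notin I$, where $c\in B(\mathsf X\times\mathsf A)$.

**Assumption 4.3.** The state space is a Borel space, the action spaces are compact metric, and one of the following holds.

- (W) The cost $c$ is continuous and $p$ is weakly continuous on $\mathsf X\times\mathsf A$.
- (S) For every $x$, the cost $c(x,\cdot)$ is continuous and $p(\cdot|x,\cdot)$ is setwise continuous on $\mathsf A$.

Condition (S) is automatic for finite action sets. Put
$$H_v(x)=c(x,\cdot)+\beta pv(x,\cdot),\qquad \mathcal Tv(x)=\operatorname{val}H_v(x).$$

**Theorem 4.4.** *Under Assumption 4.3, the two-team game has an exact stationary perfect equilibrium. The minimizers' cost in this equilibrium is the unique fixed point $v$ of $\mathcal T$, in $C_b(\mathsf X)$ under (W) and in $B(\mathsf X)$ under (S).*

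*Proof.* Under (W), the map $H_v:\mathsf X\to C_b(\mathsf A)$ is continuous for $v\in C_b(\mathsf X)$, because $\mathsf A$ is compact. Under (S), it is Borel for $v\in B(\mathsf X)$, because evaluations generate the Borel $\sigma$-algebra of $C_b(\mathsf A)$. By Theorem 4.1, $\mathcal T$ is a $\beta$-contraction of the respective space. Let $v$ be its fixed point.

The set
$$\{(u,z):\rho(u,z)=0,\ u(z)=\operatorname{val}u\}$$
is closed in $C_b(\mathsf A)\times\mathsf Z$, and Theorem 4.1 shows that its section over every $u$ is nonempty. Since $\mathsf Z$ is compact, the Kuratowski–Ryll-Nardzewski theorem gives a Borel selector $u\mapsto z(u)$. Set $\boldsymbol\pi(x)=z(H_v(x))$, and apply Lemma 3.1 with $v^i=\pm v$ and $e=0$. ∎

**Theorem 4.5.** *Suppose that (W) holds and $\mathsf X$ is compact. Let $\boldsymbol\pi_\delta$ and $v_\delta$ be the equilibrium and cost given by Theorem 4.4 for the $\delta$-model. Then $\|v_\delta-v\|\to0$, and $\boldsymbol\pi_\delta$ is a perfect $\varepsilon_\delta$-equilibrium of the original game with $\varepsilon_\delta\to0$.*

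*Proof.* The function $v_\delta$ is the fixed point of the $\beta$-contraction
$$\mathcal T_\delta w(x)=\operatorname{val}_\delta\int H_w(x')\,\nu_x(dx')$$
of $B(\mathsf X)$. Let $\omega$ be a modulus of continuity of $(x,\boldsymbol a)\mapsto H_v(x)(\boldsymbol a)$ for the maximum metric. The set $H_v(\mathsf X)$ is compact, so Lemma 4.2 gives
$$\|\mathcal T_\delta v-v\|\le\omega(2\delta)+o(1).$$
Hence $r_\delta:=\|v_\delta-v\|\to0$.

The profile $\boldsymbol\pi_\delta(x)$ is an equilibrium, with cost $v_\delta(x)$, of the finite one-shot game $\int H_{v_\delta}\,d\nu_x$. On the nets, this game differs from $H_v(x)$ by at most $r_\delta+\omega(2\delta)$. Replacing a deviation by a nearest net point changes $H_v(x)$ by at most $\omega(2\delta)$. Thus Lemma 3.1 applies with $v^i=\pm v$ and $e=2r_\delta+2\omega(2\delta)$. ∎

## 5. Compact Action Spaces: Necessity of Total Variation Compactness

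In this section and the next, $\mathsf X$ and $\mathsf M$ are as in Theorem 2.2. There are two players, and $-i$ denotes the opponent of $i$.

**Theorem 5.1.** *If $\mathsf M$ is not compact in total variation, then some game in $\mathcal G(\mathsf M,\mathbb R^2)$ has, for some $\varepsilon>0$, no stationary $\varepsilon$-equilibrium at any initial state.*

Each player will use the transition to measure a sequence of coefficients of the opponent's policy. Her incentives then make her own coefficients a prescribed function $\Psi$ of that sequence. We choose $\Psi$ to have no approximate two-cycles. Using continuation values to make players perform a computation is familiar from complexity reductions such as [3].

### 5.1. Two Auxiliary Constructions

**Lemma 5.2.** *Under the hypothesis of Theorem 5.1, there are $K<\infty$ and $\mu_*\in\mathsf M$ with the following property. For every $\kappa>0$, there are $\mu_k\in\mathsf M$ and $\varphi_k\in C_b(\mathsf X)$, $k\ge0$, such that $\sigma_k:=\mu_k-\mu_*\to0$ weakly, $\|\varphi_k\|\le K$, and*
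$$\Big|\int\varphi_l\,d\sigma_k-\mathbf 1_{\{k=l\}}\Big|\le\kappa\qquad\text{for all }k,l.$$

*Proof.* The set $\mathsf M$ is norm closed, so it is not totally bounded. Choose $r>0$ and a sequence in $\mathsf M$ with pairwise norm distances greater than $3r$. After passing to a subsequence, it converges weakly to some $\mu_*\in\mathsf M$. Subtract $\mu_*$ from its terms. Only finitely many of these differences lie within $r$ of any given finite-dimensional subspace.

Given $\sigma_l,\varphi_l$ for $l<k$, choose a later difference $\sigma_k$ at distance greater than $r$ from their span $\operatorname{span}(\sigma_l)_{l<k}$, with $|\int\varphi_l\,d\sigma_k|\le\kappa$ for $l<k$. By the Hahn–Banach theorem, this distance is the norm of $\sigma_k$ on $\bigcap_{l<k}\ker\sigma_l\subset C_b(\mathsf X)$. That subspace therefore contains $\varphi_k$ with $\int\varphi_k\,d\sigma_k=1$ and $\|\varphi_k\|\le K:=1/r$. ∎

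Let $e_0,e_1,\dots$ be the unit vectors of $\ell^\infty$. Let $\mathsf F$ be the set of nonnegative sequences supported in some pair $\{n,n+1\}$. Put
$$\gamma(n+\tau)=(1-\tau)e_n+\tau e_{n+1},\qquad 0\le\tau\le1.$$
Every nonzero $w\in\mathsf F$ is uniquely $s\gamma(t)$ with $t\ge0$ and $s=s(w):=\sum_kw_k$. Define $\Psi:\mathsf F\to\mathsf F$ by
$$\Psi(s\gamma(t))=\begin{cases}4e_0,&0\le s\le1,\\ 4\max\{2-s,(1-t)_+\}\,e_0,&1\le s\le2,\\ 4\max\{s-2,(1-t)_+\}\,\gamma\big((t-1)_+\big),&2\le s\le3,\\ 4\,\gamma\big((t+\min\{2s-7,1\})_+\big),&s\ge3.\end{cases}$$
The formulas agree on common boundaries, and $s(\Psi(w))\le4$. If $w$ is supported in $\{n,n+1\}$, then $\Psi(w)$ is supported in $\{0\}$ or in $\{n-1,\dots,n+2\}$.

This map is modeled on the Lipschitz maps without approximate fixed points of Lin and Sternfeld [16], and on the path construction of Hirsch, Papadimitriou and Vavasis [9].

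**Lemma 5.3.** *The map $\Psi$ is Lipschitz, and $\inf_{w\in\mathsf F}\|\Psi(\Psi(w))-w\|>0$.*

*Proof.* The displayed expression is bounded and Lipschitz in $(s,t)$, and $s(w)$ is 4-Lipschitz. It suffices to consider $\|w-w'\|<1/8$. Then either both masses are at most $1$, in which case $\Psi(w)=\Psi(w')$, or both are at least $1/2$. In the latter case, the supports share an index $n$. For both points, the parameter $t$ is then given by the formula $n+(w_{n+1}-w_{n-1})/s(w)$. This proves the Lipschitz property.

Suppose that $\Psi(\Psi(w))-w\to0$ along a sequence. Let $(s,t)$, $(s',t')$ and $(s'',t'')$ be the coordinates of $w$, $\Psi(w)$ and $\Psi(\Psi(w))$. Then $s''-s\to0$, and $t''-t\to0$ along terms with $s\ge1$. Note that $\Psi$ sends every point with mass outside $(1,3)$ to a point of mass $4$.

Suppose that $s'\notin(1,3)$ along a subsequence. Then $s''=4$, so $s\to4$. It follows that $t'-t\to1$, and that eventually $s'=4$ and $t''=t'+1$. This contradicts $t''-t\to0$.

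Otherwise $s'\in(1,3)$ eventually, and hence also $s\in(1,3)$. Then $t''\le(t-2)_+$, which forces $t\to0$. But $s'\ge4(1-t)$, contradicting $s'<3$. ∎

### 5.2. The Incentives of One Player

Fix a small $\kappa\in(0,1)$ and take the objects of Lemma 5.2. In the rest of Section 5, constants in $O(\cdot)$ depend only on $K$. Put $R=8K+1$ and
$$f(x,w)=\sum_k\Psi_k(w)\varphi_k(x).$$
This function is continuous, bounded by $4K$, and Lipschitz in $w$ with constant $O(1)$.

We use the conventions $y_k=0$ and $\sigma_k=0$ for $k\in\{-1,\infty\}$, and $\infty+l=\infty$. Below, $n$ ranges over $\mathbb N_0\cup\{\infty\}$, and $E$ ranges over subsets of $\mathbb N_0$ with at most three elements. For $y\in\ell^\infty$ with $\|y\|\le R$, write $y(E)=\sum_{k\in E}y_k$ and set
$$S_1(y)=\sup_n(y_n+y_{n+1}),\qquad S_2(y)=\sup_Ey(E),$$
$$D(y)=S_2(y)-S_1(y)\in[0,3R],\qquad h(y)_k=(y_k-D(y))_+.$$
By the definition of $S_2$,
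$$y_k\le S_2(y)-y_n-y_{n+1}\qquad\text{for }k\notin\{n,n+1\}.\tag{5.1}$$
It follows that $h(y)\in\mathsf F$. Indeed, suppose that $y_k,y_l>D(y)$ with $|k-l|\ge2$. Every pair $\{n,n+1\}$ misses $k$ or $l$, so (5.1) gives $S_1\le S_2-\min(y_k,y_l)<S_1$, a contradiction.

An action of either player is a tuple
$$a=(n,E,u,d,b),\qquad u=(u_0,u_1)\in[-R,R]^2,\quad d\in[0,3R],\quad b\in[-4K,4K].$$
Use the one-point compactification for $n$, and the topology of $\{0,1\}^{\mathbb N_0}$ for $E$. The action space is then compact and metrizable. Put
$$w(a)=(u_0-d)_+e_n+(u_1-d)_+e_{n+1},$$
with $w(a)=0$ if $n=\infty$. Define the score $G(x,a,y)=G_1+\kappa G_2+\kappa^2G_3+\kappa^3G_4$ by
$$\begin{aligned}G_1&=y_n+y_{n+1}+y(E),\\ G_2&=2(u_0y_n+u_1y_{n+1})-|u|^2+2d\,\big(y(E)-y_n-y_{n+1}\big)-d^2,\\ G_3&=2bL-b^2,\\ G_4&=y_0+y_1+y_{n-1}+y_{n+2},\end{aligned}$$
where
$$L=f(x,0)+\big[f(x,w(a))-f(x,0)\big]\,\frac{u_0y_n+u_1y_{n+1}}{\max\{|u|^2,1/2\}}.$$
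The function $f(x,w(a))$ need not converge as $n\to\infty$. The last factor in $L$ will move it into the kernel, where it multiplies measures that tend weakly to zero.

**Lemma 5.4.** *If $\|y\|\le R$ and $G(x,a,y)\ge\sup_{a'}G(x,a',y)-\kappa^3$, then*
$$y(E)\ge S_2(y)-O(\kappa),\qquad \|w(a)-h(y)\|=O(\sqrt\kappa),\qquad |b-f(x,h(y))|=O(\sqrt\kappa).$$

*Proof.* The terms $G_2,G_3,G_4$ are $O(1)$. Hence $y_n+y_{n+1}\ge S_1(y)-O(\kappa)$ and $y(E)\ge S_2(y)-O(\kappa)$. In particular,
$$\hat D:=y(E)-y_n-y_{n+1}=D(y)+O(\kappa).$$

Compare $a$ with the action obtained by replacing $u$ by $(y_n,y_{n+1})$ and $d$ by $D(y)$. Completing squares in $G_2$ gives
$$|u-(y_n,y_{n+1})|^2+(d-\hat D)^2=O(\kappa).$$
This proves the second estimate on $\{n,n+1\}$. Outside that pair, $w(a)_k=0$, and $h(y)_k=O(\kappa)$ by (5.1).

If $s(w(a))\le1$, the bracket in $L$ vanishes. Otherwise $|u_0|+|u_1|>1$, so $|u|^2>1/2$ and the fraction in $L$ is $1+O(\sqrt\kappa)$. In both cases $L=f(x,w(a))+O(\sqrt\kappa)$. Comparing $b$ with the feasible choice $f(x,w(a))$ gives $(b-L)^2=O(\kappa)$. The third estimate follows because $f$ is Lipschitz in $w$. ∎

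### 5.3. Nonexistence of Approximate Stationary Nash Equilibrium

*Proof of Theorem 5.1.*

*Step 1: the game.* The score is affine in $y$. It has the form
$$G=G_0(x,a)+\alpha_0y_n+\alpha_1y_{n+1}+(1+2\kappa d)\,y(E)+\kappa^3(y_0+y_1+y_{n-1}+y_{n+2}),$$
where
$$G_0=-\kappa(|u|^2+d^2)+\kappa^2\big(2bf(x,0)-b^2\big)$$
is continuous. The coefficients $\alpha_0(x,a)$ and $\alpha_1(x,a)$ equal $1+O(\kappa)$, and they are continuous for each fixed $n$. For small $\kappa$, all the displayed coefficients of the $y_k$ are at least $\kappa^3$, and their sum is at most $6$.

Define
$$\Gamma(x,a)=\alpha_0\sigma_n+\alpha_1\sigma_{n+1}+(1+2\kappa d)\sum_{k\in E}\sigma_k+\kappa^3(\sigma_0+\sigma_1+\sigma_{n-1}+\sigma_{n+2}).$$
This signed measure is weakly continuous in $(x,a)$. Indeed, it has at most nine terms with bounded coefficients, and a term whose index tends to infinity tends weakly to zero.

For $0<\eta\le1/24$, let
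$$c^i(x,\boldsymbol a)=-b^{-i}-\beta\eta\,G_0(x,a^i),\qquad p(\cdot|x,\boldsymbol a)=\mu_*+\eta\,\Gamma(x,a^1)+\eta\,\Gamma(x,a^2).$$
The transition law is a convex combination of $\mu_*$ and finitely many $\mu_k$, so the game belongs to $\mathcal G(\mathsf M,\mathbb R^2)$. Put
$$W(\boldsymbol a)=\mathbb N_0\cap\bigcup_{i=1,2}\big(\{0,1,n^i-1,n^i,n^i+1,n^i+2\}\cup E^i\big).$$
Then
$$p(\cdot|x,\boldsymbol a)\ge\tfrac12\mu_*,\qquad p(\cdot|x,\boldsymbol a)\ge\eta\kappa^3\mu_k\quad\text{for }k\in W(\boldsymbol a).\tag{5.2}$$

*Step 2: continuation values.* For stationary $\boldsymbol\pi$, let $\bar b^i(x)$ be the mean of $b^i$ under $\pi^i(\cdot|x)$, and put $y^i_k=-\int J^i\,d\sigma_k$. The equation $J^i(x)=(c^i+\beta pJ^i)(x,\boldsymbol\pi(x))$ gives
$$\Big\|J^i+\bar b^{-i}-\beta\int J^i\,d\mu_*\Big\|\le\eta\Big(\|G_0\|+24\,\frac{4K+\|G_0\|}{1-\beta}\Big).$$
Choose $\eta$ so that the right side is at most $\kappa/2$. Then, for every stationary $\boldsymbol\pi$,
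$$\Big|y^i_k-\int\bar b^{-i}\,d\sigma_k\Big|\le\kappa,\qquad\|y^i\|\le R.\tag{5.3}$$

Up to terms independent of $a^i$, we have $Q^i(x,a^i)=-\beta\eta\,G(x,a^i,y^i)$. Define the loss
$$\ell^i(x,a)=\sup_{a'}G(x,a',y^i)-G(x,a,y^i),$$
and let $\bar\ell^i(x)$ be its mean under $\pi^i(\cdot|x)$. Then $g^i=\beta\eta\bar\ell^i$. Lemma 3.2 applies, because there are countably many $(n,E)$ and $G$ is continuous in $(u,d,b)$.

*Step 3: coordinates controlled by the equilibrium condition.* Suppose that $\boldsymbol\pi$ is an $\varepsilon$-equilibrium at $x_0$, with $\varepsilon=\beta^2\eta^2\kappa^7/4$. By Lemma 3.2, the quantity
$$\sum_{i=1,2}\Big[\ell^i(x_0,a^i)+\int\bar\ell^i\,dp(\cdot|x_0,\boldsymbol a)\Big]$$
has mean at most $\eta\kappa^7$ under $\boldsymbol\pi(x_0)$. Fix $\boldsymbol a$ at which it is at most $\eta\kappa^7$, and put $W=W(\boldsymbol a)$. Each $a^i$ satisfies the hypothesis of Lemma 5.4 at $(x_0,y^i)$.

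Let $\mu$ be $\mu_*$ or one of the $\mu_k$ with $k\in W$. By (5.2), $\int\bar\ell^i\,d\mu\le\kappa^4$. Draw a state from $\mu$ and an action from $\pi^i$. By Markov's inequality, the loss exceeds $\kappa^3$ with probability at most $\kappa$. Lemma 5.4 therefore gives
$$\int\big|\bar b^i(x)-f(x,h(y^i))\big|\,\mu(dx)=O(\sqrt\kappa).$$
Put $z^i=\Psi(w(a^{-i}))$. By Lemma 5.4, $z^i=\Psi(h(y^{-i}))+O(\sqrt\kappa)$. Combining these estimates with (5.3) and Lemma 5.2, we obtain
$$y^i_k=z^i_k+O(\sqrt\kappa)\qquad\text{for }k\in W,\ i=1,2.\tag{5.4}$$

*Step 4: an approximate two-cycle.* Since $E^i\subset W$, Lemma 5.4 and (5.4) give $S_2(y^i)\le s(z^i)+O(\sqrt\kappa)$. The support of $z^i$ lies in a pair of consecutive indices contained in $W$, so $S_1(y^i)\ge s(z^i)-O(\sqrt\kappa)$. Thus $D(y^i)=O(\sqrt\kappa)$, and $h(y^i)=z^i+O(\sqrt\kappa)$ on $W$.

Outside $W$, both $z^i$ and $w(a^i)$ vanish, so Lemma 5.4 gives the same estimate there. Hence
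$$\|h(y^i)-\Psi(h(y^{-i}))\|=O(\sqrt\kappa),\qquad i=1,2.$$
Since $\Psi$ is Lipschitz, $\|\Psi(\Psi(h(y^1)))-h(y^1)\|=O(\sqrt\kappa)$. This contradicts Lemma 5.3 if $\kappa$ is sufficiently small in terms of $K$. The choices of $\kappa$, $\eta$ and $\varepsilon$ do not depend on $\boldsymbol\pi$ or $x_0$. ∎

## 6. Finite Action Spaces: Necessity of a Dominating Measure

**Theorem 6.1.** *If $\mathsf M$ is not dominated, then some game in $\mathcal G_{\rm fin}(\mathsf M,\mathbb R^2)$ with action sets $\{-1,1\}$ has, for some $\varepsilon>0$, no stationary $\varepsilon$-equilibrium at any initial state.*

We first construct best-response conditions with no approximate measurable solution. We then realize them using transition laws from $\mathsf M$.

### 6.1. Best Responses on a Tree

The use of a non-amenable shift structure follows [23]. The proof below tracks the spread of a perturbation, as in the study of random networks [4], and uses the random hyperplane identity of [8].

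Let $m=1024$. Label the vertices of the infinite rooted $m$-ary tree with independent uniform points of the unit sphere in $\mathbb R^{m+1}$. Let $(\Omega,\lambda)$ be the resulting probability space. Write $\xi=(\xi_0,\dots,\xi_m)$ for the root label, and $T_j\omega$ for the labeled subtree at the $j$th child. Then $\xi,T_1,\dots,T_m$ are independent, and each $T_j$ preserves $\lambda$.

For Borel $\sigma:\Omega\to[-1,1]$, define
$$Y_\sigma(\omega)=\bigg(1,\Big(\frac{\sigma(T_j\omega)-\int\sigma\,d\lambda}{\sqrt m}\Big)_{j=1}^m\bigg),\qquad \Lambda\sigma=\langle\xi,Y_\sigma\rangle.$$
The vector $Y_\sigma$ is independent of $\xi$, and $1\le|Y_\sigma|\le\sqrt5$.

**Lemma 6.2.** *There is $\gamma_0>0$ such that, for all Borel $\sigma^1,\sigma^2:\Omega\to[-1,1]$,*
$$\sum_{i=1,2}\int\big(|\Lambda\sigma^{-i}|-\sigma^i\,\Lambda\sigma^{-i}\big)\,d\lambda\ge\gamma_0.$$

*Proof.* Let $\tau^i=\operatorname{sign}\Lambda\sigma^{-i}$, with $\operatorname{sign}0=1$. The integrand equals $|\Lambda\sigma^{-i}|\,|\tau^i-\sigma^i|$. Rotation invariance gives $\lambda(|\Lambda\sigma^{-i}|\le r)\le\lambda(|\xi_0|\le r)$. If the asserted inequality fails, then
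$$\|\tau^i-\sigma^i\|_{L^2}^2\le4\lambda(|\xi_0|\le r)+2\gamma_0/r.$$
Choose $r>0$ and then $\gamma_0>0$ so that the right side is at most $1/(16m)$.

Obtain $\omega^{(k)}$ from $\omega$ by independently resampling all labels of depth at least $k$. Put
$$q^i_k=\mathbb P\big(\tau^i(\omega)\ne\tau^i(\omega^{(k)})\big).$$
Approximation in $L^1$ by functions of finitely many labels shows that $q^i_k\to0$. We reach a contradiction by proving that $q^i_k\ge1/m$ for all $i,k$.

By symmetry, $q^i_0=1/2$. Assume the bound for $k$ and both players. Put
$$Y=Y_{\sigma^{-i}}(\omega),\qquad Y'=Y_{\sigma^{-i}}(\omega^{(k+1)}).$$
The two trees have the same root label, which is independent of $(Y,Y')$. A uniform random hyperplane through the origin separates two vectors with probability equal to their angle divided by $\pi$. Since $Y$ and $Y'$ both have first coordinate $1$, the parallelogram they span has area at least $|Y-Y'|$. Their angle is therefore at least $|Y-Y'|/5$, and
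$$q^i_{k+1}\ge\frac{\mathbb E|Y-Y'|}{5\pi}.$$

The pairs $(T_j\omega,T_j\omega^{(k+1)})$ are independent copies of $(\omega,\omega^{(k)})$. With probability at least $1-(1-1/m)^m\ge1/2$, the function $\tau^{-i}$ takes different values on one of these pairs. The triangle and Jensen inequalities give
$$\mathbb E|Y-Y'|\ge\frac12\cdot\frac2{\sqrt m}-2\|\tau^{-i}-\sigma^{-i}\|_{L^2}\ge\frac1{2\sqrt m}.$$
Thus $q^i_{k+1}\ge1/(320\pi)>1/1024$, completing the induction. ∎

### 6.2. Encoding the Tree in the Transition Laws

The next lemma uses a Cantor construction of mutually singular measures, in the spirit of [2]. The results from descriptive set theory used in its proof can be found in [13].

**Lemma 6.3.** *Suppose that $\mathsf M$ is not dominated. There is $\alpha>0$ such that for every $\kappa>0$ one can find a Borel set $B\subset\mathsf X$, a Borel map $d:\mathsf X\to\Omega$, a number $\alpha'\in[\alpha,1]$, and Borel families $\mu_\omega\in\mathsf M$ and $\nu_\omega\in\mathcal P(\mathsf X)$ with*
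$$\nu_\omega(d^{-1}\{\omega\})=1,\qquad\alpha\nu_\omega\le\mu_\omega,\qquad\int\|\mathbf 1_B\,\mu_\omega-\alpha'\nu_\omega\|_{TV}\,\lambda(d\omega)\le\kappa.$$

*Proof.* Take a maximal family of pairwise singular nonzero measures, each bounded above by a member of $\mathsf M$. If this family were countable, a weighted sum of its members would dominate $\mathsf M$, by maximality and the Lebesgue decomposition. It is therefore uncountable.

Consequently, there are $\alpha>0$ and an uncountable set $P$ of pairs $(\mu,\rho)$, with pairwise singular second components, such that
$$\mu\in\mathsf M,\qquad0\le\rho\le\mu,\qquad\rho(\mathsf X)\ge\alpha.\tag{6.1}$$
These conditions are closed in the compact metrizable space of pairs of subprobability measures. After deleting countably many points, we may assume that $P$ has no isolated points.

For finite binary words $s$, we construct closed balls $N_s$ centered in $P$, with radii in $(0,2^{-|s|}]$ and $N_{s0},N_{s1}\subset N_s$. We also construct open sets $O_s\subset\mathsf X$, disjoint for distinct words of equal length, with
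$$\rho(\mathsf X\setminus O_s)<2^{-|s|}\qquad\text{for all }(\mu,\rho)\in N_s.$$
Start with $O_\emptyset=\mathsf X$. Given one level, choose two points of $P$ in the interior of each ball, all distinct. Their second components are pairwise singular. Inner regularity gives disjoint compact sets carrying almost all of their masses, and we enlarge these to disjoint open sets. The required inequalities persist on small balls, because the mass of a closed set is upper semicontinuous.

For $u\in\{0,1\}^{\mathbb N}$, let $(\mu_u,\rho_u)$ be the point of $\bigcap_nN_{u|n}$. It depends continuously on $u$ and satisfies (6.1). Set
$$B_u=\{x:x\in O_{u|n}\text{ for all sufficiently large }n\}.$$
These sets are pairwise disjoint. By the Borel–Cantelli lemma, $\rho_u$ is concentrated on $B_u$, so $\mu_u(B_u)\ge\alpha$. The set $\{(x,u):x\in B_u\}$ is Borel and projects injectively to $\mathsf X$. By the Lusin–Souslin theorem, $\bigcup_uB_u$ is Borel, and so is the map $d$ on it that equals $u$ on $B_u$. Put $\nu_u=\mu_u(\cdot\mid B_u)$.

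Give $\{0,1\}^{\mathbb N}$ the fair coin measure, and let $[u]_n$ be the cylinder of length $n$ containing $u$. Let $\phi(u)=\mu_u(B_u)$, and let $\phi_n(u)$ be the average of $\phi$ on $[u]_n$. By martingale convergence and dominated convergence,
$$|\phi(u)-\phi_n(u)|+\mu_u\big(d^{-1}([u]_n)\setminus B_u\big)\longrightarrow0\quad\text{in }L^1.$$
For some $n$, this expression therefore has average at most $\kappa$ on some cylinder $U$ of length $n$.

Let $B=d^{-1}(U)$, and let $\alpha'$ be the value of $\phi_n$ on $U$. For $u\in U$, the expression equals $\|\mathbf 1_B\mu_u-\alpha'\nu_u\|_{TV}$. Finally, identify $U$, with its normalized measure, with $(\Omega,\lambda)$ by the isomorphism theorem for atomless standard probability spaces. Redefine $d$ to be constant outside $B$. ∎

### 6.3. Nonexistence of Approximate Stationary Nash Equilibrium

*Proof of Theorem 6.1.* Take the objects of Lemma 6.3 for a small $\kappa$. Put
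$$\bar\mu=\int\mu_\omega\,\lambda(d\omega),\qquad\bar\nu=\int\nu_\omega\,\lambda(d\omega).$$
Then $\bar\mu\in\mathsf M$ by compactness and convexity. Also $\alpha\bar\nu\le\bar\mu$, and $d$ maps $\bar\nu$ to $\lambda$.

By Lusin's theorem, the map
$$x\mapsto\Big(\mathbf 1_B(x),\ \xi(d(x)),\ (\mu_{T_jd(x)})_{j=1}^m\Big)\in[0,1]\times[-1,1]^{m+1}\times\mathsf M^m$$
is continuous on a compact set $\mathsf X_0$ with $\bar\mu(\mathsf X\setminus\mathsf X_0)\le\alpha\kappa$. Dugundji's theorem [5] extends a continuous map from a closed subset of a metric space into a convex subset of a locally convex space. It gives a continuous extension $(\chi,\zeta,(P_j)_j)$ from $\mathsf X_0$ to $\mathsf X$ with the same target.

For $0<\eta\le1/(8m)$ and $a^1,a^2\in\{-1,1\}$, define
$$c^i(x,\boldsymbol a)=-\chi(x)a^{-i}-\beta\eta\,\alpha'\sqrt m\,\zeta_0(x)a^i,$$
$$p(\cdot|x,\boldsymbol a)=\bar\mu+\eta\sum_{j=1}^m\big(2+(a^1+a^2)\zeta_j(x)\big)\big(P_j(x)-\bar\mu\big).$$
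This game belongs to $\mathcal G_{\rm fin}(\mathsf M,\mathbb R^2)$. It satisfies $|c^i|\le2$ and
$$p(\cdot|x,\boldsymbol a)\ge\bar\mu/2\ge\alpha\bar\nu/2.\tag{6.2}$$
Constants in $O(\cdot)$ now depend only on $m$ and $\beta$.

Let $\boldsymbol\pi$ be stationary, with mean actions $\bar a^i(x)$. Put $\sigma^i(\omega)=\int\bar a^i\,d\nu_\omega$. Up to terms independent of $a^i$, we have $Q^i(x,a^i)=-\beta\eta\,a^iD^i(x)$, where
$$D^i(x)=\alpha'\sqrt m\,\zeta_0(x)-\sum_{j=1}^m\zeta_j(x)\int J^i\,d\big(P_j(x)-\bar\mu\big).$$
Hence $g^i=\beta\eta(|D^i|-\bar a^iD^i)$.

The equation for $J^i$ gives, uniformly in the state,
$$-J^i=\chi\bar a^{-i}-\beta\int J^i\,d\bar\mu+O(\eta).$$
Lemma 6.3 and the choice of $\mathsf X_0$ give
$$\int\Big|\int\chi\bar a^{-i}\,d\mu_\omega-\alpha'\sigma^{-i}(\omega)\Big|\,\lambda(d\omega)\le2\kappa.$$
In particular, $\int\chi\bar a^{-i}\,d\bar\mu$ is within $2\kappa$ of $\alpha'\int\sigma^{-i}\,d\lambda$.

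On $\mathsf X_0$ we have $\zeta=\xi\circ d$ and $P_j(x)=\mu_{T_jd(x)}$. Each $T_j\circ d$ maps $\bar\nu$ to $\lambda$. The complement of $\mathsf X_0$ has $\bar\nu$-measure at most $\kappa$, and $D^i=O(1)$ there. Substituting the preceding estimates into $D^i$ therefore yields
$$\int\big|D^i-\alpha'\sqrt m\,(\Lambda\sigma^{-i})\circ d\big|\,d\bar\nu=O(\kappa+\eta).$$
Since $\nu_\omega$ is concentrated on $d^{-1}\{\omega\}$, it follows that
$$\frac1{\beta\eta}\sum_i\int g^i\,d\bar\nu\ge\alpha'\sqrt m\sum_i\int\big(|\Lambda\sigma^{-i}|-\sigma^i\Lambda\sigma^{-i}\big)\,d\lambda-O(\kappa+\eta).$$

By Lemma 6.2, the right side is at least $\alpha\gamma_0$ for sufficiently small $\kappa$ and $\eta$, chosen independently of $\boldsymbol\pi$. If $\boldsymbol\pi$ is an $\varepsilon$-equilibrium at some state, then Lemma 3.2 and (6.2) give
$$\varepsilon\ge\beta^2\eta\,\alpha^2\gamma_0/4.$$
Any smaller positive $\varepsilon$ proves the theorem. ∎

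## 7. Proof of the Main Result

*Proof of Theorem 2.2.* Suppose that $\mathsf C$ lies on a line. The costs of a game in $\mathcal G(\mathsf M,\mathsf C)$ then have the form $c^i=k_i+l_ic$, with constants $k_i,l_i$ and a continuous function $c$. Apply Theorem 4.4 with $I=\{i:l_i\ge0\}$. Its equilibrium is also an equilibrium for the costs $c^i$. The other sufficient conditions are covered by Proposition 3.3.

Now suppose that $\mathsf C$ does not lie on a line. It contains a nondegenerate triangle. The projection onto some two coordinates maps this triangle affinely and bijectively onto a nondegenerate triangle in $\mathbb R^2$.

If $\mathsf M$ violates the condition in (a) or (b), take the game of Theorem 5.1 or Theorem 6.1, respectively. Multiply its costs by a small positive number and add constants, so that all cost pairs lie in the projected triangle. This only rescales $\varepsilon$. Lift the costs to the triangle in $\mathsf C$, and give each remaining player a single action. The resulting game has the stated properties. ∎

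**Remark 7.1.** In both counterexamples, the costs and the kernel are additive in the two players' actions. A stationary correlated policy thus has the same expected costs and transitions as the product of its marginals. The examples therefore also exclude stationary coarse correlated $\varepsilon$-equilibria.

They do not exclude time-dependent equilibria. Under setwise continuity in the actions, Rieder's finite-horizon theorem [19] and truncation of the horizon give Markov $\varepsilon$-equilibria from time zero.

## 8. Conclusion

For continuous discounted games on a compact state space, we have determined which convex cost sets and weakly compact convex sets of transition laws guarantee approximate stationary equilibria. If the costs describe a zero-sum contest between two teams, weak continuity gives exact equilibria and convergent finite models. For every other convex cost set, total variation compactness is necessary and sufficient with compact action spaces, and domination is necessary and sufficient with finite action sets.

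## References

[1] I. Anagnostides, I. Panageas, T. Sandholm and J. Yan, *The computational complexity of team zero-sum games*, arXiv:2606.16139.

[2] J. P. Burgess and R. D. Mauldin, *Conditional distributions and orthogonal measures*, Ann. Probab. 9 (1981).

[3] C. Daskalakis, N. Golowich and K. Zhang, *The complexity of Markov equilibrium in stochastic games*, COLT, 2023.

[4] B. Derrida and Y. Pomeau, *Random networks of automata: a simple annealed approximation*, Europhys. Lett. 1 (1986).

[5] J. Dugundji, *An extension of Tietze's theorem*, Pacific J. Math. 1 (1951).

[6] A. Federgruen, *On N-person stochastic games with denumerable state space*, Adv. Appl. Probab. 10 (1978).

[7] A. M. Fink, *Equilibrium in a stochastic n-person game*, J. Sci. Hiroshima Univ. Ser. A-I 28 (1964).

[8] M. X. Goemans and D. P. Williamson, *Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming*, J. ACM 42 (1995).

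[9] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity 5 (1989).

[10] I. Hogeboom-Burr and S. Yüksel, *Zero-sum games involving teams against teams: existence of equilibria, and comparison and regularity in information*, arXiv:2206.12048.

[11] A. Jaśkiewicz and A. S. Nowak, *On approximate and weak correlated equilibria in constrained discounted stochastic games*, arXiv:2201.01065.

[12] F. Kalogiannis, J. Yan and I. Panageas, *Learning equilibria in adversarial team Markov games: a nonconvex-hidden-concave min-max optimization problem*, NeurIPS, 2024.

[13] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[14] Y. Levy, *Discounted stochastic games with no stationary Nash equilibrium: two examples*, Econometrica 81 (2013), 1973–2007.

[15] Y. J. Levy and A. McLennan, *Corrigendum to "Discounted stochastic games with no stationary Nash equilibrium: two examples"*, Econometrica 83 (2015), 1237–1252.

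[16] P. K. Lin and Y. Sternfeld, *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc. 93 (1985).

[17] A. S. Nowak, *Existence of equilibrium stationary strategies in discounted noncooperative stochastic games with uncountable state space*, J. Optim. Theory Appl. 45 (1985).

[18] P. H. Rabinowitz, *Minimax Methods in Critical Point Theory with Applications to Differential Equations*, AMS, 1986.

[19] U. Rieder, *Equilibrium plans for non-zero-sum Markov games*, in Game Theory and Related Topics, North-Holland, 1979.

[20] N. Saldi, G. Arslan and S. Yüksel, *General-sum Markov games with Borel spaces: existence of approximate Nash equilibria via finite model approximations under setwise or weak continuity*, arXiv:2411.10805. Statement numbers refer to the version with this title.

[21] L. J. Schulman and U. V. Vazirani, *The duality gap for two-team zero-sum games*, Games Econom. Behav. 115 (2019).

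[22] L. S. Shapley, *Stochastic games*, Proc. Natl. Acad. Sci. USA 39 (1953).

[23] R. S. Simon and G. Tomkowicz, *A Bayesian game without ε-equilibria*, arXiv:1702.02090.

[24] C. Viterbo, *Symplectic topology as the geometry of generating functions*, Math. Ann. 292 (1992).

[25] B. von Stengel and D. Koller, *Team-maxmin equilibria*, Games Econom. Behav. 21 (1997), 309–321.

[26] W. Whitt, *Representation and approximation of noncooperative sequential games*, SIAM J. Control Optim. 18 (1980).
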